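# Sliding-Window PPO Stabilizes Adversarially Changing Linear Environments with a Minimax-Optimal Number of Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-sliding-window return was recently proposed as one objective for stationary and non-stationary environments. Its original analysis compares surrogate losses and does not say which policy is learned. We answer that question for linear quadratic control. An adversary may choose a new time-varying or episodic environment in every training round, and the initial policy may be unstable. We assume only that the plants are quadratically stabilizable, with an unknown certificate. We prove that KL-penalized PPO with a sliding window fails to stabilize in at most

$$O\big(m\sigma\log(1+b^2\Delta/m)\big)$$

rounds of an infinite run. Here $m$ is the input dimension, $\sigma$ is the norm of the certificate, $b$ bounds the input matrices, and $\Delta$ is the squared distance from the initial gain to a robust one. A matching lower bound holds for every learner, even one that is shown the model after each round. The method also approaches the optimal guaranteed cost and can be run from sampled returns alone. It needs no bound on the heterogeneity of the plants, and it solves instances on which discount annealing with local descent is trapped.

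## 1 Introduction

On-policy reinforcement learning usually optimizes a discounted or an average return. The paper *A Unified Objective for On-Policy Reinforcement Learning in Stationary and Non-Stationary Environments*, called the $k$SW paper below, proposes the undiscounted sum of the next $k$ rewards instead. Its experiments suggest that PPO with this return works whether or not the state has a stationary distribution. Its theorems concern a single update with bounded rewards.

Linear quadratic control shows why such an objective is needed. Take $x_{t+1}=3x_t+u_t$ with cost $x^2+u^2$, and start from the zero gain. The average cost is infinite. The discounted cost is finite only for $\gamma<1/9$. For those $\gamma$ the optimal value is $px^2$ with $p\le10$, so the optimal closed loop $3/(1+\gamma p)$ is still unstable.

For one fixed plant, the usual remedy is to raise $\gamma$ gradually. When the plant changes during training, however, the next environment can make the current cost infinite again. A window cost is always finite. This leads to our question:

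*Does PPO with a sliding window learn a good policy when the environment changes arbitrarily, and could any other learner do so with fewer failures?*

Under the standard feasibility condition of robust control, it does, and no learner improves on it by more than a constant factor. The reason is that the window advantage of every poorly performing policy points toward the same robust gain, in every environment. PPO then behaves like a second-order perceptron.

Our contributions are as follows.

(1) We determine the **minimax number of unstable rounds** up to a universal constant and show that sliding-window PPO attains it (Theorems 2 and 3). The bound has no explicit dependence on the state dimension, the number of plants, the episode length or the length of training.

(2) We obtain **global guarantees for domain randomization and adversarial training** from any initial gain, with no heterogeneity bound (Corollary 1). Local descent on discounted or window costs cannot give these guarantees (Theorem 4).

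(3) We show that the same update approaches the average-cost optimum of a fixed plant (Theorem 5). The failure bound also survives when only noisy scalar returns are observed (Theorem 6).

## 2 Related Works

Fazel et al. (2018) proved global convergence of policy gradient for one linear quadratic regulator, starting from a stabilizing gain. That requirement can be removed by discount annealing (Perdomo et al. (2021)) or by a preliminary finite-horizon stage (Wu & Zhu (2026)). These results concern one fixed plant.

For families of plants, the closest result is that of Fujinami et al. (2025). They prove that annealing and policy gradient minimize the sample-average cost when the plants differ by at most a small multiple of $(\operatorname{tr}P_\star)^{-11/2}$, where $P_\star$ is a Riccati solution. They ask whether such a condition is fundamental. Pasdar & Adib Yaghmaie (2026) prove stability preservation and monotone descent, and Modares (2026) proves stationarity. Shakeri et al. (2026) exhibit numerically a spurious minimum for two plants. Zhang et al. (2020) analyze adversarial training from a robustly stabilizing gain. Our benchmark, the guaranteed cost, can exceed the optimal sample-average cost. In exchange, we allow distant plants, arbitrary switching and any initialization.

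Our assumption is classical (Geromel et al. (1991)). Under it, Polyak & Tempo (2001) and Kanev et al. (2003) find robust controllers after finitely many corrections. They apply subgradient or ellipsoid steps to matrix inequalities built from the plant matrices. Our update uses only returns, and its number of corrections is minimax optimal.

Several of our tools are borrowed. Comparing action values under a competitor's state distribution is due to Even-Dar et al. (2009). Abbasi-Yadkori et al. (2019) used this idea for linear quadratic control, and Bhole et al. (2026) analyze the Gaussian KL update. Both start from a stabilizing gain for a fixed plant. The log-determinant potential comes from online regression and the second-order perceptron (Azoury & Warmuth (2001); Cesa-Bianchi et al. (2005)). The new ingredient in the upper bound is Lemma 2, which holds for unstable policies and changing plants, combined with normalization by the window cost.

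## 3 Preliminaries

States are $x\in\mathbb R^n$ and actions are $u\in\mathbb R^m$. The cost, or negative reward, is $c(x,u)=x^\top Qx+u^\top Ru$ with $Q\succeq I$ and $R\succ0$. We write $\|\cdot\|$ for the operator norm, $\rho(\cdot)$ for the spectral radius, $|x|_P^2=x^\top Px$, and $\log^+=\max\{\log,0\}$.

### 3.1 Environments and Returns

A *plant* is a pair $(A,B)$. An *environment* $\mathcal E$ is a periodic sequence of plants $(A_t,B_t)$, with any period $T\ge1$, and dynamics

$$x_{t+1}=A_tx_t+B_tu_t+w_t .$$

The case $T=1$ is time-invariant. An *episodic* environment is an arbitrary finite sequence of plants followed by the reset plant $(0,0)$. We write $\langle\cdot\rangle$ for the average over $t$ in one period. Independent centered noise changes window values only by additive constants, so we omit it until Section 5.

For a gain $K$, meaning the policy $u=-Kx$, put

$$Q_K=Q+K^\top RK,\qquad F_t=A_t-B_tK,\qquad F_{t,i}=F_{t+i-1}\cdots F_t,\qquad F_{t,0}=I.$$

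The gain *stabilizes* $\mathcal E$ if $\rho(F_{0,T})<1$. The window value at time $t$ is $x^\top P_{t,k}x$, where

$$P_{t,k}=\sum_{i=0}^{k-1}F_{t,i}^\top Q_KF_{t,i}.$$

The *window cost* is $J_k(K,\mathcal E)=\langle\operatorname{tr}P_{t,k}\rangle\ge n$. Its limit $J_\infty$ is the long-run average cost under unit-covariance noise. Inserting weights $\gamma^i$ in the infinite sum gives the discounted cost $J^\gamma$.

### 3.2 Learning Protocol

In round $j=0,1,\dots$ the learner commits to a gain $K_j$. An adversary, who sees $K_j$ and the past, then chooses an environment $\mathcal E_j$ with plants in a set $\Theta$.

**Assumption 1** (Quadratic stabilizability). *There are $b>0$, a gain $K_\star$ and a matrix $\Sigma\succ0$ such that every $(A,B)\in\Theta$ satisfies $\|B\|\le b$ and*

$$(A-BK_\star)\,\Sigma\,(A-BK_\star)^\top+I\preceq\Sigma .$$

The learner knows neither $K_\star$ nor $\Sigma$. Note that $\Sigma\succeq I$, so the reset plant may always be added to $\Theta$. Write $\|X\|_\Sigma^2=\operatorname{tr}(X\Sigma X^\top)$, and fix positive numbers

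$$\sigma\ge\|\Sigma\|,\qquad \Delta\ge\|K_0-K_\star\|_\Sigma^2,\qquad J_\star=\operatorname{tr}(Q_{K_\star}\Sigma).$$

The *guaranteed cost* $J_\star$ bounds the average cost of $K_\star$ in every environment. Our upper bounds apply to every valid pair $(K_\star,\Sigma)$, including one that minimizes $J_\star$.

## 4 The Sliding Window in Linear Quadratic Control

A moderate window cost certifies long-run behavior, even when the period is much longer than the window.

**Lemma 1** (Window cost and long-run behavior). *Suppose $J_k(K,\mathcal E)\le L<k$.*

*(i) $K$ stabilizes $\mathcal E$, and $\rho(F_{0,T})^{1/T}\le(L/k)^{1/(2k)}$.*

*(ii) If $\mathcal E$ is episodic and $T\le k$, then $J_\infty\le L$.*

*(iii) If $T=1$, then $J_\infty\le L/(1-Le^{-(k-1)/L})$ whenever the denominator is positive.*

Averaging the window action value over the positions of the window gives

$$q(x,u)=c(x,u)+\big\langle|A_tx+B_tu|^2_{P_{t+1,k-1}}\big\rangle .$$

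In terms of $v=u+Kx$, this is the quadratic form in $(x,v)$ with matrix

$$G=\begin{pmatrix}P&-E^\top\\-E&H\end{pmatrix}\succeq0,\tag{1}$$

where

$$P=\langle P_{t,k}\rangle,\qquad E=RK-\langle B_t^\top P_{t+1,k-1}F_t\rangle,\qquad H=R+\langle B_t^\top P_{t+1,k-1}B_t\rangle .$$

In particular, $\operatorname{tr}P=J_k$ and $\operatorname{tr}H\le\operatorname{tr}R+b^2J_k$.

### 4.1 Sliding-Window Proximal Policy Optimization

We use PPO (Schulman et al. (2017)) in the KL-penalized, mirror-descent form analyzed by Liu et al. (2019). The penalty replaces the clipping used in the $k$SW paper:

$$\pi_{j+1}(\cdot|x)=\arg\min_\pi\ \omega_j\,\mathbb E_{u\sim\pi}\,q_j(x,u)+D_{\rm KL}\big(\pi\,\|\,\pi_j(\cdot|x)\big).$$

For $T=1$, this minimizes the penalized window surrogate under every state distribution. For $T>1$, it does so when states are sampled independently of the window position.

The minimizer is proportional to $\pi_j\exp(-\omega_jq_j)$. Hence a Gaussian policy $\pi_j(u|x)\propto\exp(-|u+K_jx|^2_{\Lambda_j})$ remains Gaussian, and completing the square gives the following algorithm.

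---

**Algorithm 1:** KL-penalized $k$SW-PPO

**Input:** any gain $K_0$, window $k$, cost level $L>0$, precision $\Lambda_0=\lambda I$ with $\lambda>0$.

For $j=0,1,\dots$:

1. Evaluate the blocks $P_j,E_j,H_j$ of (1) for $K_j$ in $\mathcal E_j$. Let $V_j=\operatorname{tr}P_j=J_k(K_j,\mathcal E_j)$.
2. Normalize by one of two rules, fixed in advance:
   - *gated:* $\omega_j=1/V_j$ if $V_j>L$, and $\omega_j=0$ otherwise;
   - *ungated:* $\omega_j=1/\max\{V_j,L\}$.
3. Set $\Lambda_{j+1}=\Lambda_j+\omega_jH_j$ and $K_{j+1}=K_j-\omega_j\Lambda_{j+1}^{-1}E_j$.

---

The analysis rests on a performance difference inequality with no error term.

**Lemma 2** (Performance difference without stationarity). *Under Assumption 1, every gain $K$, window $k\ge1$ and environment $\mathcal E$ satisfy*

$$\mathbb E_{x\sim\mathcal N(0,\Sigma)}\big[q(x,-Kx)-q(x,-K_\star x)\big]\ \ge\ J_k(K,\mathcal E)-J_\star .$$

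Truncation causes no loss because the cost at the end of the window has a favorable sign. Time variation causes no loss because its contribution telescopes as the window slides. Define

$$\beta=b^2+\frac{\operatorname{tr}R}{L},\qquad \Gamma(N)=\lambda\Delta+m\sigma\log\Big(1+\frac{\beta N}{\lambda m}\Big),\qquad \Phi_j=\|\Lambda_j^{1/2}(K_j-K_\star)\|_\Sigma^2 .$$

**Theorem 1** (Relation between updates and performance). *Suppose Assumption 1 holds, and let $N'$ be the number of nonzero weights in the first $N$ rounds. With either rule,*

$$\Phi_N+\sum_{j<N}\omega_j(V_j-J_\star)\le\Gamma(N').$$

The right side does not involve $k$, although $V_j$ may be exponentially large in $k$.

### 4.2 Non-Stationary Environments

**Theorem 2** (Failure and regret bounds). *Suppose Assumption 1 holds.*

*(a) Use the gated rule, with $J_\star\le(1-\varepsilon)L$ for some $\varepsilon\in(0,1)$. Over an infinite run against any adversary, the number of rounds with $V_j>L$ is at most*

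$$M=\frac2\varepsilon\Big(\lambda\Delta+m\sigma\log^+\frac{2\beta\sigma}{\varepsilon\lambda}\Big).\tag{2}$$

*For $\lambda=\min\{2\beta\sigma/\varepsilon,\ m\sigma/\Delta\}$ this gives*

$$M\le\frac{4m\sigma}{\varepsilon}\log\Big(1+\frac{2\beta\Delta}{\varepsilon m}\Big).$$

*If $k>L$, then $K_j$ stabilizes $\mathcal E_j$ in all other rounds.*

*(b) With the ungated rule, $\sum_{j<N}\min\{V_j,L\}\le NJ_\star+L\,\Gamma(N)$ for every $N$.*

Take $\varepsilon=1/2$ and $k>L\ge\max\{2J_\star,\operatorname{tr}R/b^2\}$. The number of unstable rounds is then at most

$$8m\sigma\log(1+8b^2\Delta/m).\tag{3}$$

For $K_0=0$ we have $J_\star\le\sigma\operatorname{tr}Q+\|R\|\Delta$, so this tuning needs only the bounds $b,\sigma,\Delta$ and the cost matrices.

**Theorem 3** (Matching lower bound). *Let $m\ge1$, $\sigma\ge9$, $b,\Delta>0$ and $n=\lfloor\sigma/9\rfloor$. There is a distribution over sequences of time-invariant environments with the following properties. Each sequence satisfies Assumption 1 with $\Sigma=\sigma I$ and $\|K_\star\|_\Sigma^2\le\Delta$. Every learner, even a randomized one that is shown $(A,B)$ after each round, fails to stabilize in at least*

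$$\frac{m\sigma}{84}\log\Big(1+\frac{b^2\Delta}{m}\Big)-1$$

*rounds in expectation.*

Together with (3), this identifies the minimax number of unstable rounds, taken over all state dimensions. It has order $m\sigma\log(1+b^2\Delta/m)$, up to an additive constant. Even the logarithm is necessary.

**Corollary 1** (Adversarial training and domain randomization). *Take the setting of Theorem 2(a) with $k>L$.*

*(i) Suppose the adversary presents an environment with $V_j>L$ whenever one exists. After at most $M$ updates, the gain has window cost at most $L$ in every environment. It is exponentially stabilizing under arbitrary switching in $\Theta$.*

*(ii) Suppose the environments are i.i.d., and let $\eta,\delta\in(0,1)$. Stop after $h=\lceil\eta^{-1}\log((M+1)/\delta)\rceil$ consecutive rounds without an update. This takes at most $(M+1)h$ rounds. With probability at least $1-\delta$, the final gain is stabilizing and has window cost at most $L$ on a set of environments of probability at least $1-\eta$.*

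### 4.3 Comparison with Descent on the Discounted and Window Costs

The update in Algorithm 1 need not decrease the window cost. The next result shows that this freedom matters. A bar denotes the average over a finite family of time-invariant environments.

**Theorem 4** (Local descent is trapped). *There are six plants with $n=m=2$ that satisfy Assumption 1 with $K_\star=I$ and $\Sigma=\frac43I$, and for which the following holds. Let $C\ge1$, $Q=I$ and $R=rI$, with $r$ sufficiently large in terms of $C$. No gain that stabilizes all six plants is reached from $K=0$ by*

*(i) a continuous path $(\gamma,K)$ along which $\bar J^\gamma(K)$ is finite and at most $C\bar J^\gamma(0)$; or*

*(ii) for any sufficiently large $k$, a continuous path along which $\bar J_k(K)\le C\bar J_k(0)$.*

The annealing scheme of Fujinami et al. (2025) maintains the inequality in (i) with $C=8$. Thus some restriction on the family is necessary when that scheme is run with local descent. Algorithm 1, cycling through the same six plants, finds a common stabilizer by (3).

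### 4.4 Comparison with the Average-Cost Optimum

The ungated algorithm needs no retuning when the environment happens to be fixed.

**Theorem 5** (Stationary environments). *Suppose every round uses the same stabilizable plant. Let $P_\star$ be its Riccati solution and $\kappa=\|P_\star\|$. Take $K_\star$ optimal and $\Sigma$ with equality in Assumption 1, so that $J_\star=\min_KJ_\infty(K)$. Use the ungated rule and put*

$$\epsilon_N=\frac{4(J_\star+L)\Gamma(N)}{N}+\kappa J_\star e^{-(k-2)/\kappa}.$$

*Whenever $\epsilon_N<1$, the last iterate satisfies $J_\infty(K_N)\le J_\star/(1-\epsilon_N)$.*

## 5 Implementation from Sampled Returns

Now let the noise terms $w_t\sim\mathcal N(0,W)$ be independent, and put $d=n+m$. A *sweep* consists of one rollout from each position $t$ in a period. Draw $(x,v)\sim\mathcal N(0,I_d)$, start at $x$, and apply $u=-Kx+v$. Follow $K$ for $k-1$ further steps and record only the total cost. Appendix G turns sweeps into an estimate $\hat G\succeq0$, whose blocks replace those of $G$ in Algorithm 1.

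**Theorem 6** (Model-free failure bound). *Suppose Assumption 1 holds and $J_\star\le(1-2\varepsilon)L$ with $\varepsilon\in(0,\frac12)$. Let $\hat M$ be (2) with $\beta$ replaced by $4\beta$, and set*

$$\nu=\min\Big\{\frac{\varepsilon}{6n\sigma+2\hat M/\lambda},\ \frac{b^2}{\sqrt m}\Big\},\qquad \chi=1+b^2+\operatorname{tr}R+k\|W\|.$$

*Run the gated algorithm with $O\big(d^2\chi^2\nu^{-2}\log((j+2)/\delta)\big)$ sweeps in round $j$. With probability at least $1-\delta$, it makes at most $\hat M$ updates, and $V_j\le(1+\varepsilon)L$ in every other round.*

The sample size does not grow with $V_j$, because only relative accuracy is needed.

## 6 Conclusion

In linear quadratic control, the sliding window delivers the unification proposed in the $k$SW paper. It handles unstable policies, episodic tasks and adversarially changing dynamics, with a minimax-optimal number of failures.

The results concern the KL-penalized update, and the clipped update remains open. The sampled version needs resets. We bound the number of bad rounds, but a single bad round may be very costly. For time-varying environments outside Lemma 1(ii), we certify stability and window cost but not long-run average cost.

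## References

- Anonymous. A unified objective for on-policy reinforcement learning in stationary and non-stationary environments. ICLR submission.
- Y. Abbasi-Yadkori, N. Lazić, C. Szepesvári. Model-free linear quadratic control via reduction to expert prediction. AISTATS, 2019.
- K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- M. Berger, Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.*, 1992.
- A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, T. Lefebvre. KL-regularized policy iteration for adaptive LQR. arXiv:2611.12741, 2026.
- N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. *SIAM J. Comput.*, 2005.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.
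- T. Fujinami, B. Lee, N. Matni, G. Pappas. Policy gradient for LQR with domain randomization. arXiv:2503.24371, 2025.
- J. Geromel, P. Peres, J. Bernussou. On a convex parameter space method for linear control design of uncertain systems. *SIAM J. Control Optim.*, 1991.
- L. Grüne, A. Rantzer. On the infinite horizon performance of receding horizon controllers. *IEEE Trans. Automat. Control*, 2008.
- S. Kanev, B. De Schutter, M. Verhaegen. An ellipsoid algorithm for probabilistic robust controller design. *Systems Control Lett.*, 2003.
- B. Liu, Q. Cai, Z. Yang, Z. Wang. Neural proximal/trust region policy optimization attains globally optimal policy. NeurIPS, 2019.
- H. Modares. Data-driven LQR with uncertainty refinement and domain randomization, Part II. arXiv:2610.33795, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- A. Pasdar, F. Adib Yaghmaie. Policy iteration for domain randomized linear quadratic systems. arXiv:2609.04794, 2026.
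- J. Perdomo, J. Umenberger, M. Simchowitz. Stabilizing dynamical systems via policy gradient methods. NeurIPS, 2021.
- B. Polyak, R. Tempo. Probabilistic robust design with linear quadratic regulators. *Systems Control Lett.*, 2001.
- J. Schulman, F. Wolski, P. Dhariwal, A. Radford, O. Klimov. Proximal policy optimization algorithms. arXiv:1707.06347, 2017.
- S. Shakeri, P. Baranyi, M. Mesbahi. Hidden star-convexity in policy optimization for gain-scheduled LQR. arXiv:2608.02493, 2026.
- J. Wu, Y. Zhu. Data-driven policy iteration without an initial stabilizing policy. arXiv:2609.17191, 2026.
- K. Zhang, B. Hu, T. Başar. On the stability and convergence of robust adversarial reinforcement learning. NeurIPS, 2020.

## A Proof of Lemma 1

We first record an estimate of a kind that is standard in receding-horizon control (Grüne & Rantzer (2008)).

**Lemma 3** (Decay of tail costs). *Let $\kappa\ge1$. Suppose an $h$-step trajectory has tail costs $\tau_i=\sum_{l=i}^{h-1}c(x_l,u_l)\le\kappa|x_i|^2$ for all $i<h$. Then $|x_{h-1}|^2\le e^{-(h-1)/\kappa}\tau_0$.*

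*Proof.* We have $c(x_i,u_i)\ge|x_i|^2\ge\tau_i/\kappa$, so $\tau_{i+1}\le(1-1/\kappa)\tau_i$. Also $|x_{h-1}|^2\le\tau_{h-1}$. ∎

*Proof of Lemma 1.* (i) Since $Q_K\succeq I$, we have $\sum_{i<k}\langle\|F_{t,i}\|^2\rangle\le L$. Some $i<k$ therefore satisfies $\langle\|F_{t,i}\|^2\rangle\le L/k<1$, and necessarily $i\ge1$. The AM–GM inequality gives

$$\prod_{t<T}\|F_{t,i}\|\le(L/k)^{T/2}.$$

The matrices $F_{t,T}$ are cyclic rearrangements of one product, so they share a spectral radius $\rho$. By periodicity,

$$\rho^i=\rho(F_{t,iT})\le\prod_{l<T}\|F_{t+li,i}\|.$$

Multiplying over $t<T$ gives $\rho^{iT}\le(L/k)^{T^2/2}$. Hence $\rho^{1/T}\le(L/k)^{1/(2i)}\le(L/k)^{1/(2k)}$.

(ii) Any $T$ consecutive steps include a reset, so $F_{t,i}=0$ for $i\ge T$. Thus $J_\infty=J_k$.

(iii) Let $U(x)=x^\top P_{0,k}x\le L|x|^2$ and $\vartheta=Le^{-(k-1)/L}<1$. Shorter windows have smaller values, so Lemma 3 applies with $\kappa=L$. It gives $U(x_{k-1})\le\vartheta U(x_0)$. The total cost from $x_0$ is therefore at most $\sum_{l\ge0}U(x_{l(k-1)})\le U(x_0)/(1-\vartheta)$. Take traces. ∎

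## B Proofs of Lemma 2 and Theorem 1

*Proof of Lemma 2.* We have $\mathbb E\,q(x,-Kx)=\operatorname{tr}(P\Sigma)$. Let $F_t^\star=A_t-B_tK_\star$. Using $0\preceq P_{t+1,k-1}\preceq P_{t+1,k}$ and Assumption 1,

$$\begin{aligned}\mathbb E\,q(x,-K_\star x)&=J_\star+\big\langle\operatorname{tr}(P_{t+1,k-1}F_t^\star\Sigma F_t^{\star\top})\big\rangle\\&\le J_\star+\big\langle\operatorname{tr}(P_{t+1,k}(\Sigma-I))\big\rangle\\&=J_\star+\operatorname{tr}(P\Sigma)-J_k .\end{aligned}$$

The last step uses $\langle P_{t+1,k}\rangle=\langle P_{t,k}\rangle=P$. ∎

For any symmetric matrix $G$ with blocks as in (1), and $D=K-K_\star$, define

$$g(G)=2\operatorname{tr}(D^\top E\Sigma)-\operatorname{tr}(D^\top HD\Sigma).$$

This is the expected value of the form $G$ at $(x,0)$ minus its expected value at $(x,Dx)$, for $x\sim\mathcal N(0,\Sigma)$. For the true matrix $G$, Lemma 2 says that $g(G)\ge J_k-J_\star$.

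**Lemma 4** (One update). *Let $G\succeq0$, $\Lambda\succ0$, $\omega\ge0$ and $\omega\operatorname{tr}P\le1$. Set $\Lambda'=\Lambda+\omega H$ and $K'=K-\omega\Lambda'^{-1}E$. The corresponding potentials satisfy*

$$\Phi'\le\Phi-\omega g(G)+\sigma\log\frac{\det\Lambda'}{\det\Lambda}.$$

*Proof.* Expanding $\Phi'=\operatorname{tr}(D'^\top\Lambda'D'\Sigma)$ with $D'=D-\omega\Lambda'^{-1}E$ gives

$$\Phi'=\Phi-\omega g(G)+\omega^2\operatorname{tr}(E^\top\Lambda'^{-1}E\Sigma).\tag{4}$$

The eigenvalues $\ell_i$ of $\omega\Lambda'^{-1/2}H\Lambda'^{-1/2}$ lie in $[0,1)$. Let $\ell$ be the largest. Then $\omega H\preceq\ell\Lambda'$ and

$$\det\Lambda/\det\Lambda'=\prod_i(1-\ell_i)\le e^{-\ell}.$$

Fix $x$, and put $v=\Lambda'^{-1}Ex$ and $s=v^\top Ex=v^\top\Lambda'v$. The Cauchy–Schwarz inequality for $G$ gives

$$\omega s^2\le(x^\top Px)(\omega v^\top Hv)\le\ell s\,x^\top Px.$$

Thus $\omega E^\top\Lambda'^{-1}E\preceq\ell P$. The last term of (4) is then at most $\omega\ell\sigma\operatorname{tr}P\le\sigma\ell$, and $\ell\le\log(\det\Lambda'/\det\Lambda)$. ∎

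*Proof of Theorem 1.* Both rules satisfy $\omega_j\le1/\max\{V_j,L\}$. Hence $\omega_j\operatorname{tr}P_j\le1$ and $\omega_j\operatorname{tr}H_j\le\beta$. Sum Lemma 4 over $j<N$, using Lemma 2 and $\Phi_0\le\lambda\Delta$. The determinants telescope, and AM–GM gives

$$\det(\Lambda_N/\lambda)\le\Big(\frac{\operatorname{tr}\Lambda_N}{\lambda m}\Big)^m\le\Big(1+\frac{\beta N'}{\lambda m}\Big)^m.\qquad∎$$

## C Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* (a) For $a,a'>0$ and $N\ge0$, we have $1+aN\le\max\{1,a/a'\}\,e^{a'N}$. With $a=\beta/(\lambda m)$ and $a'=\varepsilon/(2m\sigma)$, this gives

$$\Gamma(N)\le\frac\varepsilon2(M+N).\tag{5}$$

Each round with $V_j>L$ contributes $1-J_\star/V_j\ge\varepsilon$ to the sum in Theorem 1, and all other rounds contribute zero. So $\varepsilon N'\le\Gamma(N')$, and (5) gives $N'\le M$.

For the stated $\lambda$, put $z=2\beta\Delta/(\varepsilon m)$. Then $\varepsilon M/(2m\sigma)$ equals $z$ when $z\le1$ and $1+\log z$ when $z>1$. In both cases it is at most $2\log(1+z)$. Stability in the other rounds follows from Lemma 1(i).

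(b) Here $\omega_jV_j=\min\{V_j,L\}/L$ and $\omega_j\le1/L$. Substitute these into Theorem 1. ∎

*Proof of Corollary 1.* (i) After at most $M$ updates, no environment with window cost above $L$ remains. Every finite product of closed-loop matrices is the period product of some environment. By Lemma 1(i), all such products $\Pi$, of any length $T$, satisfy $\rho(\Pi)^{1/T}\le(L/k)^{1/(2k)}<1$.

Assumption 1 makes $\Theta$ bounded. For a bounded set of matrices, the joint spectral radius equals the supremum of $\rho(\Pi)^{1/T}$ over all finite products (Berger & Wang (1992)). It is therefore below one.

(ii) At most $M+1$ gains are used, each for at most $h$ rounds. A gain with $\Pr(J_k>L)>\eta$ survives $h$ fresh rounds with probability at most $e^{-\eta h}\le\delta/(M+1)$. Apply a union bound and Lemma 1(i). ∎

## D Proof of Theorem 3

As in the usual perceptron lower bound, each round tests one hidden sign. We hide a sign at each of several scales in each entry of $K_\star$.

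**Parameters.** Put $z=b^2\Delta/m$. If $z\ge1$, let $p=mn$ and $S=1+\lfloor\log_9z\rfloor$. If $z<1$, let $p=\lfloor mnz\rfloor$ and $S=1$. We have $\sigma/18\le n\le\sigma/9$. In the first case $1+z\le10^S$, and in the second $z\ge\log(1+z)$. In both cases,

$$p\,9^S\le\sigma b^2\Delta,\qquad pS\ge\frac{m\sigma}{42}\log(1+z)-1.\tag{6}$$

**The hidden gain.** Select $p$ entries of an $m\times n$ matrix. Let $X_1,\dots,X_S$ have independent uniform signs in those entries and zeros elsewhere. Define

$$b_s=3^{s-S}b,\qquad K^{(s)}=\sum_{r=1}^{s}\frac{2}{\sigma b_r}X_r,\qquad K_\star=K^{(S)}.$$

Every entry of $K_\star$ has absolute value at most $3/(\sigma b_1)=3^S/(\sigma b)$. With $\Sigma=\sigma I$, (6) gives $\|K_\star\|_\Sigma^2\le p\,9^S/(\sigma b^2)\le\Delta$.

**The plants.** For $s=1,\dots,S$ in order, use one round for each selected entry $(a,i)$. With $\xi=(X_s)_{ai}$ and standard basis vectors $e_i\in\mathbb R^n$, $e_a\in\mathbb R^m$, present

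$$B=\xi b_s\,e_ie_a^\top,\qquad A=e_ie_i^\top+BK^{(s-1)}.$$

Then $\|B\|\le b$, and for every gain $K$,

$$A-BK=e_i(e_i-y)^\top,\qquad y^\top=\xi b_s\,e_a^\top(K-K^{(s-1)}).$$

**The certificate.** For $K=K_\star$ we have $y_l=\frac{2\xi}{\sigma}\sum_{r\ge s}3^{s-r}(X_r)_{al}$. Thus $y_i\ge1/\sigma$, and $|y_l|\le3/\sigma$ for every $l$. It follows that

$$\|A-BK_\star\|^2=1-2y_i+|y|^2\le1-\frac2\sigma+\frac{9n}{\sigma^2}\le1-\frac1\sigma .$$

This is Assumption 1 with $\Sigma=\sigma I$.

**The failures.** The learner's closed loop has the eigenvalue $1-\xi b_s(K-K^{(s-1)})_{ai}$. The sign $\xi$ is independent of $K^{(s-1)}$, the earlier plants and the learner's randomness, taken together. So this eigenvalue is at least one with probability at least $1/2$. There are $pS$ rounds, and (6) completes the proof. ∎

## E Proof of Theorem 4

For $(v,v')\in\{(e_1,e_2),(e_2,e_1)\}$ and $s\in\{-1,0,1\}$, put

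$$y=v+8sv',\qquad A=2vy^\top,\qquad B=A-\tfrac s2v'v^\top .$$

Since $\|A-B\|\le1/2$, Assumption 1 holds with $K_\star=I$ and $\Sigma=\frac43I$.

The matrix $A$ has the simple eigenvalue $2$, with right eigenvector $v$, left eigenvector $y$ and $y^\top v=1$. Hence $A-BK$ has an eigenvalue $2-y^\top BKv+O(\|K\|_F^2)$, where

$$y^\top B=(2-4s^2)v^\top+16s\,v'^\top.$$

Write $Kv=av+a'v'$. The largest first-order term over the three values of $s$ is

$$\max\{-2a,\ 2a+16|a'|\}\ge\max\{2|a|,8|a'|\}\ge\sqrt2\,|Kv|.$$

For one of the two choices of $v$, this is at least $\|K\|_F$. So there is $r_0>0$ such that the largest of the six spectral radii is at least $2+\|K\|_F/2$ on the ball $\|K\|_F\le r_0$. No gain in this ball stabilizes all six plants. It suffices to show that neither kind of path can meet its boundary. Put $\rho_1=2+r_0/2$ and $\gamma_1=\rho_1^{-2}<1/4$.

(i) The number $\bar J^{\gamma_1}(0)$ is finite and independent of $r$. Choose $r$ with $rr_0^2>C\bar J^{\gamma_1}(0)$, and let $K$ lie on the boundary. If $\gamma\ge\gamma_1$, then $\bar J^\gamma(K)=\infty$. If $\gamma<\gamma_1$, then $\bar J^\gamma(K)\ge rr_0^2>C\bar J^\gamma(0)$.

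(ii) On the boundary, $\bar J_k(K)\ge\rho_1^{2(k-1)}/6$. Since $A^i=2^{i-1}A$ for $i\ge1$, we have $\bar J_k(0)=O(4^k)$. The ratio exceeds $C$ for all large $k$. ∎

## F Proof of Theorem 5

Put $\vartheta=\kappa e^{-(k-2)/\kappa}$. Since $J_\star\ge1$ and $\kappa\ge1$, the hypothesis $\epsilon_N<1$ implies $\vartheta<1$, $k>2$ and $\Gamma(N)\le N/2$.

Consider an optimal $(k-1)$-step trajectory from $x_0$, with cost $\tau_0$. Each of its tails is optimal, so $\tau_i\le x_i^\top P_\star x_i\le\kappa|x_i|^2$. Switching to $K_\star$ at time $k-2$ and applying Lemma 3 gives

$$x_0^\top P_\star x_0\le\tau_0+\kappa|x_{k-2}|^2\le(1+\vartheta)\tau_0 .$$

Every gain therefore has $P_{0,k}\succeq P_{0,k-1}\succeq P_\star/(1+\vartheta)$. With $H_\star=R+B^\top P_\star B$ and $J_\star=\operatorname{tr}P_\star$, we obtain

$$H_j\succeq\frac{H_\star}{1+\vartheta},\qquad J_\star-V_j\le\frac{\vartheta J_\star}{1+\vartheta}.$$

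Let $\Omega=\sum_{j<N}\omega_j$. By Theorem 1,

$$N\le\sum_{j<N}\omega_j(V_j+L)\le\Gamma(N)+(J_\star+L)\Omega,$$

so $\Omega\ge N/(2(J_\star+L))$. Let $D=K_N-K_\star$. Using $\Sigma\succeq I$ and Theorem 1 again,

$$\frac{\Omega}{1+\vartheta}\operatorname{tr}(D^\top H_\star D)\le\Phi_N\le\Gamma(N)+\frac{\Omega\vartheta J_\star}{1+\vartheta}.$$

Hence $\operatorname{tr}(D^\top H_\star D)\le\epsilon_N$. With $F=A-BK_N$, completing the square in the Riccati equation gives

$$Q_{K_N}+F^\top P_\star F=P_\star+D^\top H_\star D\preceq P_\star+\epsilon_NQ_{K_N}.$$

Summing along trajectories yields $(1-\epsilon_N)\sum_{i\ge0}(F^i)^\top Q_{K_N}F^i\preceq P_\star$. Take traces. ∎

## G Proof of Theorem 6

**Estimation.** Fix round $j$, condition on the past and on $\mathcal E_j$, and write $V=V_j$. In one sweep, let $z_t=(x,v)$ be the Gaussian draw at position $t$, and let $Z_t$ be the recorded cost. Define

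$$Y=\tfrac12\big\langle Z_t(z_tz_t^\top-I)\big\rangle .$$

We have $\mathbb E[Z_t\mid z_t]=z_t^\top G_tz_t+\text{const}$ for symmetric matrices $G_t$ with $\langle G_t\rangle=G$. The Gaussian identity $\mathbb E[(z^\top G_tz)(zz^\top-I)]=2G_t$ gives $\mathbb EY=G$. Since $V\ge1$,

$$\langle\mathbb EZ_t\rangle=\operatorname{tr}G+\sum_{i=1}^{k-1}\big\langle\operatorname{tr}(P_{t+i,k-i}W)\big\rangle\le\chi V .$$

A nonnegative quadratic form $Z$ in a centered Gaussian vector satisfies $\|Z\|_{L^4}\le105^{1/4}\,\mathbb EZ$, by diagonalization and Minkowski's inequality. Apply this to $Z_t$ and to $|z_t|^2$, and use $\|zz^\top-I\|_F\le|z|^2+\sqrt d$. The Hölder and Minkowski inequalities then give

$$(\mathbb E\|Y\|_F^2)^{1/2}\le7d\chi V.$$

We now use the median-of-means device (Nemirovski & Yudin (1983)), with distances in Frobenius norm. The mean of $\lceil(42d\chi/\nu)^2\rceil$ sweeps is within $\nu V/3$ of $G$ with probability at least $3/4$. Form $\lceil8\log(1/\delta_j)\rceil$ independent means, where $\delta_j=\delta/((j+1)(j+2))$. By Hoeffding's inequality, more than half of them are that accurate with probability at least $1-\delta_j$.

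Among balls centered at these means, choose the smallest one containing more than half of them. Its radius is at most $2\nu V/3$ and it contains an accurate mean, so its center is within $\nu V$ of $G$. Let $\hat G$ be the projection of this center onto the positive semidefinite cone. Projection does not increase the error. By a union bound, with probability at least $1-\delta$,

$$\|\hat G_j-G_j\|_F\le\nu V_j\quad\text{for all }j.$$

**Updates.** Work on this event, and put $\hat V=\operatorname{tr}\hat P$. Then $|\hat V-V|\le\sqrt n\,\nu V\le\varepsilon V/6$, so $V\le(1+\varepsilon)\hat V\le2\hat V$. This proves the claim for rounds without an update.

In an update round, $\hat V>L$ and $\omega=1/\hat V$. Hence

$$\omega\operatorname{tr}\hat H\le\omega\big(\operatorname{tr}R+b^2V+\sqrt m\,\nu V\big)\le4\beta .$$

We show by induction that every update has $\omega g(\hat G)\ge\varepsilon$. Suppose this holds for the first $N$ updates. Lemma 4 and (5), with $4\beta$ in place of $\beta$, give

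$$\Phi+\varepsilon N\le\frac\varepsilon2(\hat M+N).$$

Therefore $N\le\hat M$ and $\|D\|_\Sigma^2\le\Phi/\lambda\le\hat M/\lambda$. The description of $g$ as a difference of two expectations gives

$$|g(\hat G)-g(G)|\le\nu V\big(2\operatorname{tr}\Sigma+\|D\|_\Sigma^2\big).$$

At the next update, Lemma 2, the bound on $|\hat V-V|$ and $J_\star\le(1-2\varepsilon)\hat V$ now yield

$$g(\hat G)\ge\hat V-J_\star-2\nu\hat V\big(3n\sigma+\hat M/\lambda\big)\ge2\varepsilon\hat V-\varepsilon\hat V=\varepsilon\hat V .$$

This completes the induction, so there are at most $\hat M$ updates. ∎
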